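# Overlaps, Stable Selection, and Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure that picks the best of $L$ items, or ranks them, is unstable near ties. Recent work on assumption-free stability therefore returns a list of answers, and requires it to intersect the list obtained after a training point is deleted. The known rules may return all $L$ items or all $L!$ rankings. We determine how long the list has to be.

For selecting the top item, and also for ranking all items, the optimal worst-case size is exactly $\lceil\sqrt L\rceil$. For selecting the top $k$ items it lies between $\sqrt{kL}$ and $\sqrt{kL}+k$. These upper bounds use the parity of the sample size, and hold up to a constant factor without it. Our selection rules are as accurate as the known ones up to a constant factor. For ranking this is impossible: at such accuracy the optimal size is $L$, up to logarithmic factors.

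The square root has a topological explanation. On a compact space, lists of sizes $a$ and $b$ that intersect at nearby points are equivalent to open covers of overlap $ab$.

## 1 Introduction

Stability is the requirement that a conclusion drawn from data survive a small change of the data. It is a classical route to generalization bounds [BE02] and a goal in its own right. Bounded numerical outputs can be stabilized by bagging, with no assumption on the data or the base algorithm [SBW24a]. Discrete decisions are harder, because a tiny change in a vector of scores can change its largest coordinate.

Soloff, Barber and Willett [SBW24b] proposed to return a set of candidates, and to ask that nearby score vectors receive intersecting sets. Their *inflated argmax* has this property. It was applied to model selection in [ASW24], and Liang, Soloff, Barber and Willett [LSBW25] extended it to top-$k$ selection and to full ranking.

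Returning everything is perfectly stable, so the basic question is how small the sets can be. This question is raised in [SBW24b, LSBW25] and partly answered there. Among permutation-invariant rules that contain the exact answer, the inflated rules give an unambiguous output whenever any rule does. This does not bound the size of an ambiguous output, which reaches $L$ items or $L!$ rankings. To our knowledge, neither a smaller worst-case size nor a lower bound for general rules was known.

**Selection and Ranking.** We ask that every returned candidate be nearly correct for the given scores. We drop permutation invariance, which forces the full list when all scores are tied.

- For the top item, $\lceil\sqrt L\rceil$ candidates are necessary and sufficient. For the top $k$ items with $k=o(L)$, the answer is $(1+o(1))\sqrt{kL}$ (Theorem B).
- For full ranking, $\lceil\sqrt L\rceil$ rankings are necessary and sufficient, and they can be computed in polynomial time (Theorem C).
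- If the accuracy may not deteriorate with $L$, then the optimal number of rankings lies between $\Omega(L/\log^2L)$ and $O(L\log L)$ (Theorem D).
- If stability is required for every deletion, the square-root lower bounds hold even for procedures that see the data and the whole scoring algorithm (Theorem E).

**Topology.** The overlap of covers is known to govern list replicability, where a learner outputs one hypothesis that usually lies in a short list [CMY23, DPVV23, CCMY24]. We show that it also governs intersecting lists, at the price of a square root (Theorem A).

The main results are lettered A to E, and auxiliary statements are numbered.

## 2 Main Results

We state the topological result first, since it introduces notions used in all the others. Throughout, $\|\cdot\|$ is the Euclidean norm and $L\ge2$.

### 2.1 Topology

Let $X$ be a metric space and $H$ a finite set of candidates. A *rule* assigns a set $R(x)\subseteq H$ to each $x\in X$. Its *size* is $\max_x|R(x)|$. The size of a pair of rules is the larger of the two sizes.

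**Definition 1 (Compatibility).** A pair of rules $(R,R')$ is *$(\varepsilon,k)$-compatible* if
$$\operatorname{dist}(x,y)<\varepsilon\quad\Longrightarrow\quad|R(x)\cap R'(y)|\ge k .$$
For $k=1$ we say *$\varepsilon$-compatible*. A single rule $R$ is compatible if $(R,R)$ is.

The single-rule notion is that of [SBW24b, LSBW25]. The *overlap* of a cover $(U_h)_{h\in H}$ is $\max_x|\{h:x\in U_h\}|$.

**Theorem A (Lists and covers).** *Let $X$ be a compact metric space and $a,b,s$ positive integers.*

1. *Let $(R,R')$ be $\varepsilon$-compatible, with sizes at most $a$ and $b$. For every $\gamma>0$ there is an open cover $(U_h)$ of overlap at most $ab$ such that each point of $U_h$ is at distance less than $\gamma$ from a point where $R$ returns $h$.*
2. *Let $(U_h)$ be an open cover of overlap at most $ab$. For some $\varepsilon>0$ there is an $\varepsilon$-compatible pair, with sizes at most $a$ and $b$, that returns $h$ only on $U_h$. If the overlap is at most $s(s+1)/2$, there is such a single rule of size at most $s$.*

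So every sharp overlap theorem has a counterpart for lists. We record the one that follows from the local Borsuk–Ulam theorem.

**Theorem 2** ([CCMY24, Theorem A]; see also [Fan52, Jaw00, STV09]). *Let $d\ge1$. The least overlap of a finite open cover of $\mathbb S^d$ in which no set contains two antipodal points is $\lceil(d+3)/2\rceil$.*

**Corollary 3.** *Let $d\ge1$. The following are equivalent.*

- *For some $H$ and $\varepsilon>0$ there is an $\varepsilon$-compatible pair on $\mathbb S^d$, with sizes at most $a$ and $b$, such that $R(x)\cap R(y)=\emptyset$ whenever $\|x+y\|<\varepsilon$.*
- *$ab\ge\lceil(d+3)/2\rceil$.*

### 2.2 Selection

We use the setting of [LSBW25]. An algorithm $\mathcal A$ maps a dataset $\mathcal D$ to scores $\mathcal A(\mathcal D)\in\mathbb R^L$. Write $\mathcal D^{\setminus i}$ for $\mathcal D$ without its $i$th entry. The algorithm is *$(\varepsilon,\delta)$-stable* at sample size $n$ if, for every $\mathcal D$ of size $n$,
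$$\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D^{\setminus i})\|<\varepsilon$$
for all but at most $\delta n$ indices $i$. A set-valued procedure $f$ is *$\delta$-stable* if the same holds with the condition $|f(\mathcal D)\cap f(\mathcal D^{\setminus i})|\ge k$. Here $k=1$ except in top-$k$ selection.

A *two-stage procedure* has the form $f(\mathcal D)=R_{|\mathcal D|}(\mathcal A(\mathcal D))$. Compatibility is exactly what such a procedure needs.

- Given a compatible pair, use $R$ for even sample sizes and $R'$ for odd ones. Every $(\varepsilon,\delta)$-stable algorithm then yields a $\delta$-stable procedure.
- Conversely, suppose that for some $\delta<1$ the procedure is $\delta$-stable at size $n$ for every $(\varepsilon,0)$-stable algorithm. Then $(R_n,R_{n-1})$ is compatible, as one sees from algorithms whose output depends only on the sample size.

Let $w_{(k)}$ denote the $k$th largest coordinate of $w$.

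**Definition 4 (Accurate selection).** A set of items is *$\eta$-accurate* for top-$k$ selection at $w$ if it contains every $j$ with $w_j>w_{(k)}+\eta$ and no $j$ with $w_j<w_{(k)}-\eta$. A rule is $\eta$-accurate if all its outputs are.

For $k=1$ this says that every returned item is within $\eta$ of the best. The inflated argmax is $(\varepsilon/\sqrt2)$-accurate and has size $L$.

**Theorem B (Selection).** *Let $\varepsilon>0$ and $1\le k\le L$.*

1. *For every finite $\eta\ge0$, the sizes $a,b$ of an $\eta$-accurate $(\varepsilon,k)$-compatible pair satisfy $ab\ge kL$.*
2. *For $k=1$ there is a $\sqrt2\varepsilon$-accurate $\varepsilon$-compatible pair of size $\lceil\sqrt L\rceil$, and such a single rule of size at most $\lceil\sqrt{2L}\rceil$.*
3. *For every $k$ there is a $4\varepsilon$-accurate $(\varepsilon,k)$-compatible pair of size less than $\sqrt{kL}+k$. Its union is such a single rule, of at most twice that size.*

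These rules always contain an exact answer. Those of item 2 return one item whenever it leads by more than $\sqrt2\varepsilon$.

**Question 5.** For single rules with $k=1$, the optimal size lies between $\sqrt L$ and $\lceil\sqrt{2L}\rceil$. What is the right constant?

### 2.3 Ranking

The candidates are now the $L!$ orderings of the items. A ranking is *$\eta$-accurate* at $w$ if $w_i\ge w_j-\eta$ whenever it places $i$ before $j$. A rule is $\eta$-accurate if all the rankings it returns are. The inflated full ranking is $(\varepsilon/\sqrt2)$-accurate and has size $L!$.

**Theorem C (Ranking).** *Let $\varepsilon>0$. For every finite $\eta\ge0$, an $\eta$-accurate $\varepsilon$-compatible pair of ranking rules has size at least $\lceil\sqrt L\rceil$. This size is attained with $\eta=9L\varepsilon$. With the same $\eta$ there is a single rule of size at most $\lceil\sqrt{2L}\rceil$. These rules can be evaluated with $O(L^2)$ arithmetic operations.*

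The order $\sqrt L$ persists with almost no accuracy requirement. For $L\ge3$, the centered unit score vectors form a sphere $\mathbb S^{L-2}$. By Corollary 3, the size exceeds $\sqrt{L/2}$ as soon as nearly opposite score vectors never receive a common ranking.

In Theorem C, unlike Theorem B, the ratio $\eta/\varepsilon$ grows with $L$. The next theorem shows that it must.

**Theorem D (Ranking with dimension-free accuracy).** *Let $\varepsilon>0$.*

1. *There is a $27\varepsilon$-accurate $\varepsilon$-compatible single ranking rule of size $O(L\log L)$.*
2. *For $\eta\ge\varepsilon$, the size $K$ of every $\eta$-accurate $\varepsilon$-compatible pair of ranking rules satisfies*
$$K\ln^2(2K)\ \ge\ 2^{-17}(L-1)\,\frac{\varepsilon^2}{\eta^2}.$$

Thus for $\eta=C\varepsilon$ with a constant $C\ge27$, the optimal size is $L$ up to logarithmic factors. Size $O(\sqrt L)$ requires $\eta/\varepsilon=\Omega(L^{1/4}/\log L)$. The rule in item 1 derandomizes the spherical-cube rounding of Kindler, O'Donnell, Rao and Wigderson [KORW08], and we do not know how to evaluate it efficiently.

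**Question 6.** What is the optimal size for intermediate values of $\eta/\varepsilon$?

### 2.4 General Procedures

A procedure could also inspect the data, or run $\mathcal A$ on other datasets. For $\delta=0$ this does not help.

**Theorem E (General procedures).** *For all $L$, $k\le L$ and $\varepsilon,\eta>0$, there are a sample size $n$, a finite data space and an $(\varepsilon,0)$-stable algorithm $\mathcal A$ with the following property. Let $f$ be any top-$k$ procedure that is $0$-stable at size $n$, and such that $f(\mathcal D)$ is always $\eta$-accurate at $\mathcal A(\mathcal D)$. Then $|f(\mathcal D)|\ge\sqrt{kL}$ for some $\mathcal D$ of size $n$ or $n-1$. The same holds for ranking, with the bound $\sqrt L$.*

We do not know whether this extends to a fixed $\delta>0$. For two-stage procedures, the lower bounds hold for every $\delta<1$.

## 3 Proof of Theorem A

### 3.1 From Lists to Covers

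The first step averages the lists locally. It is a continuous version of the load bound for quorum systems [NW98]. A *$\gamma$-net* of $X$ is a finite subset whose open $\gamma$-balls cover $X$.

**Lemma 7.** *Let $N$ be a $\gamma$-net of $X$. Let $(R,R')$ be a $(2\gamma,k)$-compatible pair on $N$, with sizes at most $a$ and $b$. There are continuous maps $p,q:X\to[0,1]^H$ such that, for all $x$,*
$$\sum_hp_h(x)\le a,\qquad\sum_hq_h(x)\le b,\qquad\langle p(x),q(x)\rangle\ge k .$$
*Moreover, $p(x)$ is a convex combination of the indicator vectors $\mathbf 1_{R(u)}$ with $u\in N$ and $\operatorname{dist}(u,x)<\gamma$.*

*Proof.* For $u\in N$, let $\varphi_u(x)$ be proportional to $\max\{0,\gamma-\operatorname{dist}(u,x)\}$, with $\sum_u\varphi_u(x)=1$. Put $p=\sum_u\varphi_u\mathbf 1_{R(u)}$ and $q=\sum_u\varphi_u\mathbf 1_{R'(u)}$. Two net points with positive weight at $x$ are at distance less than $2\gamma$. Hence
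$$\langle p,q\rangle=\sum_{u,v}\varphi_u\varphi_v\,|R(u)\cap R'(v)|\ge k .$$
The other claims are immediate. ∎

*Proof of item 1.* We may assume $\gamma\le\varepsilon/2$. Apply Lemma 7 with $k=1$, and let
$$U_h=\Big\{x:\ p_h(x)>\frac a{ab+1}\Big\}.$$
Since $1\le\langle p,q\rangle\le b\max_hp_h$ and $1/b>a/(ab+1)$, these open sets cover $X$. A point in $ab+1$ of them would have $\sum_hp_h>a$. Finally, if $p_h(x)>0$, then $R$ returns $h$ at a net point at distance less than $\gamma$ from $x$. ∎

### 3.2 From Covers to Lists

We use two classical intersecting systems, the grid [CAA92] and the triangular wall [EL75, PW97]. The scores decide which member of the system is returned. Write $\operatorname{osc}(g)=\max_jg_j-\min_jg_j$.

**Lemma 8.** *If $M\le ab$, there are maps $Q,Q'$ from $\mathbb R^M$ to subsets of $[M]$, of sizes at most $a$ and $b$, with the following property. For all $g,g'$, some $j\in Q(g)\cap Q'(g')$ satisfies*
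$$g_j\ge\max g-\operatorname{osc}(g-g')\qquad\text{and}\qquad g'_j\ge\max g'-\operatorname{osc}(g-g').$$
*If $M\le s(s+1)/2$, the same holds with $Q=Q'$ of size at most $s$.*

*Proof.* We arrange $[M]$ in rows and break all ties by index. The *leader* of a row is its highest-scoring element. The *best row* is the one containing the highest-scoring element overall.

For the first claim, use at most $b$ rows of length at most $a$. Let $Q(g)$ be the best row under $g$, and let $Q'(g')$ be the set of leaders under $g'$. Let $i$ and $i'$ be the top elements of $g$ and $g'$, and let $j$ be the $g'$-leader of the row of $i$. Then $j\in Q(g)\cap Q'(g')$. From $g'_j\ge g'_i$ and $g_i\ge g_{i'}$ we get
$$g_i-g_j\le(g-g')_i-(g-g')_j,\qquad g'_{i'}-g'_j\le(g-g')_i-(g-g')_{i'} .$$
Both right-hand sides are at most $\operatorname{osc}(g-g')$.

For the second claim, use rows $1,\dots,s$, where row $t$ has at most $t$ elements. If row $t$ is best, return it together with the leaders of the nonempty rows after it. This gives at most $t+(s-t)=s$ elements. By symmetry, assume that the best row of $g$ does not precede that of $g'$. Then the element $j$ above lies in both outputs. ∎

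*Proof of item 2.* Let $M$ be the overlap. The functions $u_h(x)=\min\{1,\operatorname{dist}(x,X\setminus U_h)\}$ are $1$-Lipschitz, and by compactness $\max_hu_h\ge\lambda$ for some $\lambda>0$. Sort their values in decreasing order, appending a zero, so that $u_{(M+1)}=0$. The gaps
$$g_j=u_{(j)}-u_{(j+1)},\qquad j\in[M],$$
are $2$-Lipschitz, and $\max_jg_j\ge\lambda/M$.

If $g_j(x)>0$, the set of the $j$ candidates with the largest $u_h(x)$ is well defined. Let $h_j(x)$ be its first element in a fixed order of $H$. Then $x\in U_{h_j(x)}$. Define
$$R(x)=\{h_j(x):\ j\in Q(g(x)),\ g_j(x)>0\},$$
and define $R'$ in the same way from $Q'$.

Let $\varepsilon=\lambda/(6M)$ and $\operatorname{dist}(x,y)<\varepsilon$. Then $\operatorname{osc}(g(x)-g(y))<4\varepsilon$, so Lemma 8 gives a common index $j$ with $g_j(x),g_j(y)>2\varepsilon$. Each $u_h$ changes by less than $\varepsilon$ between $x$ and $y$. So the top $j$ candidates are the same at both points, and $h_j(x)=h_j(y)$. ∎

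*Proof of Corollary 3.* Given a pair, apply item 1 with $\gamma=\varepsilon/2$. If $x,-x\in U_h$, then $h\in R(u)\cap R(v)$ for some $u,v$ with $\|u+v\|<\varepsilon$, which is excluded. Theorem 2 gives the bound on $ab$.

Conversely, take an optimal cover from Theorem 2. Shrink it to an open cover whose closures lie in the original sets. Each new set is at positive distance from its antipodal image. Apply item 2, and decrease $\varepsilon$ if necessary. ∎

## 4 Proofs of Theorems B and C

### 4.1 The Lower Bounds

We prove a finite version, which Theorem E will also use. Fix $B>2\eta$ and let
$$X_B=\Big\{w\in\mathbb R^L:\ \sum_jw_j=0,\ \operatorname{osc}(w)\le B\Big\}.$$
This set is compact and convex.

**Lemma 9.** *Let $0<\gamma\le(B-2\eta)/4$ and let $N$ be a $\gamma$-net of $X_B$. Let $(R,R')$ be a $(2\gamma,k)$-compatible pair on $N$, with candidates $[L]$ and sizes at most $a$ and $b$. If $R$ is $\eta$-accurate for top-$k$ selection, then $ab\ge kL$.*

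*Proof.* Take $p,q$ from Lemma 7. It suffices to find a $w$ at which all coordinates of $p(w)$ are equal. Their common value is then at most $a/L$, so $k\le\langle p(w),q(w)\rangle\le ab/L$.

Suppose there is no such $w$. Let $\bar p(w)$ be $p(w)$ with its mean subtracted from each coordinate. The map
$$w\longmapsto-B\,\frac{\bar p(w)}{\operatorname{osc}(p(w))}$$
sends $X_B$ continuously into itself. By Brouwer's theorem it has a fixed point $w$. Let $w_i$ be a largest coordinate and $w_j$ a smallest one. The fixed point equation gives $w_i-w_j=B$ and $p_i(w)<p_j(w)$.

Since $B\ge2\eta+4\gamma$, either $w_i-w_{(k)}\ge\eta+2\gamma$ or $w_{(k)}-w_j\ge\eta+2\gamma$. At a net point at distance less than $\gamma$ from $w$, the corresponding difference still exceeds $\eta$. By accuracy, $p_i(w)=1$ in the first case and $p_j(w)=0$ in the second. Both contradict $p_i(w)<p_j(w)$. ∎

Taking also $\gamma\le\varepsilon/2$ proves item 1 of Theorem B. For Theorem C, replace each ranking by its first item. This preserves accuracy and compatibility and does not increase the sizes, so $ab\ge L$.

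### 4.2 Upper Bounds for Selection

*Proof of Theorem B, item 2.* Apply Lemma 8 with $M=L$, and discard from the outputs at $w$ all items with $w_j<\max w-\sqrt2\varepsilon$. Since $\operatorname{osc}(w-v)\le\sqrt2\|w-v\|$, the common item given by the lemma is kept whenever $\|w-v\|<\varepsilon$. ∎

*Proof of Theorem B, item 3.* Let $s=\lceil\sqrt{L/k}\rceil$, and arrange the items in $r=\lceil L/s\rceil$ rows of length at most $s$. Given scores, order the items by decreasing score with ties broken by index, and order the rows by their leaders.

- $R(w)$ consists of the items with $w_j\ge w_{(k)}-4\varepsilon$ in the first $\min\{k,r\}$ rows.
- $R'(v)$ consists of the first $k$ items and all leaders with $v_j\ge v_{(k)}-4\varepsilon$.

Both rules contain the first $k$ items, so both are $4\varepsilon$-accurate. Their sizes are at most $ks$ and $r+k-1$, and each of these is less than $\sqrt{kL}+k$.

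Let $\|w-v\|<\varepsilon$, and call an item $j$ *strong* if $w_j\ge w_{(k)}-2\varepsilon$. There are two cases.

1. At least $k$ rows contain strong items. Then each of the first $k$ rows under $w$ does. The $v$-leader $j$ of such a row has $v_j>w_{(k)}-3\varepsilon$. Hence $v_j>v_{(k)}-4\varepsilon$ and $w_j>w_{(k)}-4\varepsilon$, and these $k$ leaders lie in $R(w)\cap R'(v)$.
2. Fewer than $k$ rows contain strong items. Then $R(w)$ contains every strong item. The first $k$ items under $v$ are strong, so they lie in $R(w)\cap R'(v)$. ∎

### 4.3 Upper Bound for Ranking

We combine Lemma 8 with rounding to shifted grids, a device familiar from derandomization and replicability [SZ99, DPVV23].

*Proof of the upper bounds in Theorem C.* Let $\eta=9L\varepsilon$ and $u_i(w)=w_i-w_L$. For $j\in[L]$, the set
$$\Gamma_j=\big(j-\tfrac12\big)\tfrac\eta L+\eta\mathbb Z$$
cuts the line into half-open bins of length $\eta$. Let $\pi_j(w)$ rank the items by the bin of $u_i(w)$, highest first, and by index within a bin. Every $\pi_j(w)$ is $\eta$-accurate.

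Let $g_j(w)=\min_i\operatorname{dist}(u_i(w),\Gamma_j)$. The number $u_L=0$ is at distance at least $\eta/(2L)$ from every $\Gamma_j$. Each of the other $L-1$ numbers $u_i$ is closer than this to at most one $\Gamma_j$. Therefore $\max_jg_j(w)\ge\eta/(2L)=4.5\varepsilon$. Define
$$R(w)=\{\pi_j(w):j\in Q(g(w))\},\qquad R'(v)=\{\pi_j(v):j\in Q'(g(v))\}.$$

If $\|w-v\|<\varepsilon$, then each $u_i$ and each $g_j$ changes by less than $\sqrt2\varepsilon$. Lemma 8 gives a common index $j$ with
$$g_j(w)>(4.5-2\sqrt2)\varepsilon>\sqrt2\varepsilon .$$
So no $u_i$ changes its bin for $\Gamma_j$, and $\pi_j(w)=\pi_j(v)$. The sizes are those of Lemma 8 with $M=L$. Computing $g$ and sorting $O(\sqrt L)$ times takes $O(L^2)$ operations. ∎

## 5 Proof of Theorem D

### 5.1 Upper Bound

We first recall the random rounding of [KORW08], in a form suited to our purpose. Let $\ell=26\varepsilon$, and give $(\mathbb R/2\ell\mathbb Z)^L$ its uniform probability measure. Let $\psi(u)=2\cos(\pi u/\ell)$ for $|u|\le\ell/2$, and $\psi=0$ on the rest of the circle. Put $\Psi(c)=\prod_i\psi(c_i)$.

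We have $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2/\ell^2$. Consequently
$$\|\Psi(\cdot-x)-\Psi(\cdot-y)\|_{L^2}\le\|(x-y)\cdot\nabla\Psi\|_{L^2}=\pi\|x-y\|/\ell .$$
By Cauchy–Schwarz, the probability densities $\Psi^2(\cdot-x)$ and $\Psi^2(\cdot-y)$ are within $\pi\|x-y\|/\ell$ in total variation.

Draw independent pairs $(c_t,s_t)$, with $c_t$ uniform on the torus and $s_t$ uniform on $[0,4^L]$. A point $x\in\mathbb R^L$ selects the first $t$ with $s_t<\Psi^2(c_t-x)$. Let $\hat x\in\mathbb R^L$ be the lift of $c_t$ with $\|\hat x-x\|_\infty\le\ell/2$. Two points select different indices with probability at most twice the total variation distance. If $\|x-y\|<2\varepsilon$ and the indices agree, then so do the lifts. Hence
$$\|x-y\|<2\varepsilon\quad\Longrightarrow\quad\Pr[\hat x\ne\hat y]\le4\pi/26<1/2 .$$

Let $m=\lceil52\sqrt L\rceil$ and $\Lambda=(2\ell/m)\mathbb Z^L$. Every point of $\mathbb R^L$ is within $\varepsilon/2$ of $\Lambda$. The rounding commutes with translations by $2\ell\mathbb Z^L$. Up to these translations, there are at most $m^{2L}$ pairs in $\Lambda$ at distance less than $2\varepsilon$. By a union bound, we can fix $\lfloor2L\log_2m\rfloor+1$ roundings such that each of these pairs is rounded to a common point by at least one of them.

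Given $w$, move it to a nearest $x\in\Lambda$. For each fixed rounding, return the ranking that sorts $\hat x$, with ties broken by index. This rule is $\varepsilon$-compatible and has size $O(L\log L)$. It is $27\varepsilon$-accurate because $\|\hat x-w\|_\infty\le13.5\varepsilon$. ∎

### 5.2 The Lower Bound

Compatibility provides, at every point, a set of at most $K$ rankings that meets all nearby lists. We choose such a set at random, with probabilities that vary slowly from point to point. Slow variation implies that the set often still meets the list after a long random displacement. Accuracy implies that it rarely does.

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{L-1}$, with the flat metric and the uniform probability measure. Regard $R$ and $R'$ as rules on $\mathbb T$ through the $4\eta$-Lipschitz map
$$w(\theta)=(4\eta\cos\theta_1,\dots,4\eta\cos\theta_{L-1},0).$$
On $\mathbb T$ the pair is $r$-compatible, where $r=\varepsilon/(4\eta)\le1/4$.

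Let $\mathcal T$ be the family of sets of at most $K$ rankings. For $T\in\mathcal T$ define
$$Z_T=\{x\in\mathbb T:R(x)\cap T=\emptyset\},\qquad d_T(\theta)=\min\{r,\operatorname{dist}(\theta,Z_T)\}.$$
The function $d_T$ is $1$-Lipschitz in $\theta$ and nondecreasing in $T$, and $d_\emptyset=0$. By compatibility, $d_T(\theta)=r$ for $T=R'(\theta)$.

Call $T$ *critical* at $\theta$ if $d_T(\theta)>d_S(\theta)$ for every $S\subsetneq T$. We count critical sets by the branching argument of [EL75].

**Lemma 10.** *Fix $\theta$. Every $S\in\mathcal T$ has at most $K^j$ critical supersets $T$ with $|T\setminus S|=j$. Every member of a critical set belongs to $R(x)$ for some $x$ with $\operatorname{dist}(x,\theta)<r$.*

*Proof.* Suppose $S$ has a critical proper superset. Then $d_S(\theta)<r$, so $d_S(\theta)=\operatorname{dist}(\theta,Z_S)$. As $\mathcal T$ is finite, we can choose $x_S\in Z_S$ with $\operatorname{dist}(\theta,x_S)<d_T(\theta)$ for every critical $T\supsetneq S$.

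For each such $T$ we have $x_S\notin Z_T$, so $T\setminus S$ contains an element of $R(x_S)$. Thus every critical superset is reached by adding one element at a time, with at most $K$ options at each step. For the second claim, take $S=T\setminus\{h\}$. ∎

Put $\kappa=2K$ and $\beta=6K\ln\kappa/r$.

**Lemma 11.** *There are Lipschitz functions $\mu_T\ge0$ on $\mathbb T$, for $T\in\mathcal T$, such that $\sum_T\mu_T=1$, the value $\mu_T(\theta)$ is positive only if $T$ is critical at $\theta$, and*
$$\sum_T\mu_Td_T\ge\frac r4\ \text{ everywhere},\qquad\sum_T\|\nabla\mu_T\|\le8\beta\ \text{ almost everywhere}.$$

*Proof.* Let $E_T=e^{\beta d_T}$. Define $y_\emptyset=1$ and, for $T\ne\emptyset$,
$$y_T=\kappa^{-|T|}\Big(E_T-\max_{S\subsetneq T}E_S\Big).$$
Each $y_T$ is Lipschitz and nonnegative, and it is positive exactly where $T$ is critical. Let $Y=\sum_Ty_T$ and $\mu_T=y_T/Y$. Induction on $|T|$ gives
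$$E_T\le\sum_{S\subseteq T}\kappa^{|S|}y_S. \tag{1}$$

Apply (1) with $T=R'(\theta)$. Since $e^{\beta r}=\kappa^{6K}$, we obtain $Y\ge\kappa^{5K}$. By Lemma 10 with $S=\emptyset$, the sets with $d_T<r/2$ contribute at most
$$e^{\beta r/2}\sum_{j\ge0}(K/\kappa)^j=2\kappa^{3K}\le Y/2$$
to $Y$. This proves the first inequality.

Almost everywhere, $\nabla y_T=0$ where $y_T=0$, and $\|\nabla y_T\|\le2\beta\kappa^{-|T|}E_T$ elsewhere. By (1) and Lemma 10,
$$\sum_{T\text{ critical}}\kappa^{-|T|}E_T\ \le\ \sum_Sy_S\sum_{\substack{T\supseteq S\\T\text{ critical}}}\kappa^{-|T\setminus S|}\ \le\ 2Y.$$
Hence $\sum_T\|\nabla y_T\|\le4\beta Y$. The quotient rule gives $\sum_T\|\nabla\mu_T\|\le2\sum_T\|\nabla y_T\|/Y\le8\beta$. ∎

*Proof of Theorem D, item 2.* Let $P_t=e^{t\Delta}$ be the heat semigroup on $\mathbb T$, and set
$$F(t)=\sum_T\int d_T\,P_t\mu_T .$$
We bound $F$ from below and from above.

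For $t>0$, integration by parts gives $F'(t)=-\sum_T\int\nabla d_T\cdot P_t\nabla\mu_T$. We have $\|\nabla d_T\|\le1$, and $P_t$ is convolution with a probability measure. So $|F'(t)|\le8\beta$ by Lemma 11. Also $F$ is continuous at $0$, and $F(0)\ge r/4$. Therefore
$$F(t)\ge\frac r8\qquad\text{for}\qquad t=\frac r{64\beta}=\frac{r^2}{384K\ln\kappa}\le1. \tag{2}$$

For a ranking $h$, define a product of arcs $B_h\subseteq\mathbb T$. Its $i$th factor is $\{\cos\theta_i\ge-1/2\}$ if $h$ places item $i$ before item $L$, and $\{\cos\theta_i\le1/2\}$ otherwise. Each factor has measure $2/3$. If $h\in R(x)$, then accuracy gives the same inequalities at $x$ with $1/4$ in place of $1/2$. Hence $B_h$ contains every point within distance $r$ of $x$.

By Lemma 10, the function $g_h=\sum_{T\ni h}\mu_T$ therefore vanishes outside $B_h$. Moreover, $0\le g_h\le1$ and $\sum_hg_h\le K$.

The set $R(\theta)$ consists of at most $K$ rankings $h$ with $\theta\in B_h$, and it meets every $T$ with $d_T(\theta)>0$. Let $\tilde R(\theta)$ be the first set with these properties in a fixed order of $\mathcal T$. This choice is Borel measurable even if $R$ is not. The function $f_h=\mathbf 1[h\in\tilde R]$ vanishes outside $B_h$, and $\sum_hf_h\le K$. Since $d_T\le r\sum_{h\in T}f_h$,
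$$F(t)\le r\sum_h\int f_h\,P_tg_h. \tag{3}$$

Let $\phi$ be a function on the circle, supported in an arc $I$ of measure $2/3$. By Cauchy–Schwarz, its constant Fourier coefficient carries at most $2/3$ of $\int\phi^2$. The semigroup multiplies every other coefficient by at most $e^{-t}$. So the positive semidefinite operator $\mathbf 1_IP_t\mathbf 1_I$ has norm at most
$$\tfrac23+\tfrac13e^{-t}\le e^{-t/6}.$$
The operator $\mathbf 1_{B_h}P_t\mathbf 1_{B_h}$ is a tensor product of $L-1$ such operators. By (2), (3) and Cauchy–Schwarz,
$$\frac18\le e^{-(L-1)t/6}\sum_h\|f_h\|_{L^2}\|g_h\|_{L^2}\le Ke^{-(L-1)t/6}.$$
Thus $(L-1)t\le6\ln(8K)\le18\ln\kappa$. Substituting $t$ and $r$,
$$(L-1)\frac{\varepsilon^2}{\eta^2}\le16\cdot384\cdot18\,K\ln^2\kappa\le2^{17}K\ln^2(2K).\qquad∎$$

## 6 Proof of Theorem E

We construct an algorithm on which every procedure induces a compatible pair on a net. The tool is the following form of the structural Ramsey theorem. It follows from the usual form by treating the isomorphism types of substructures one at a time. Copies and substructures are induced.

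**Theorem 12** ([NR77, AH78]). *For every finite linearly ordered relational structure $\mathbf B$ and every $c$, there is a finite ordered structure $\mathbf C$ with the following property. For every $c$-coloring of the subsets of $\mathbf C$, there is a copy of $\mathbf B$ in which isomorphic substructures have the same color.*

*Proof of Theorem E.* As in Section 4.1, ranking reduces to selection with $k=1$. Fix $B>2\eta$, let $\rho=\max_{w\in X_B}\|w\|$, and let $\varepsilon_0=\varepsilon/(2\sqrt L)$. Choose an integer $m$, and then $0<\gamma\le(B-2\eta)/4$, such that
$$\rho/m+8\gamma m\le\varepsilon_0 .$$
Let $w^1,\dots,w^n$ be a $\gamma$-net of $X_B$ with $n>m$. Call $u,v\in[n]$ *neighbors* if $\|w^u-w^v\|<2\gamma$. Every index is its own neighbor.

**One dataset for each net point.** For $J\subseteq[n]$, join two elements of $J$ if their net points are at distance less than $4\gamma$. The neighbors of $v$ in $J$ lie in a single component of this graph. Let $c(v,J)$ be the least element of that component, or $v$ if $J$ contains no neighbor of $v$. Then $\|w^{c(v,J)}-w^v\|\le4\gamma|J|$.

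Let $\tau(j)=\min\{1,\max\{0,(m+1-j)/m\}\}$. For each $v$, label the subsets of $[n]$ by
$$\lambda_v([n]\setminus J)=\tau(|J|)\,w^{c(v,J)} .$$
These labelings have three properties.

1. $\lambda_v([n])=w^v$ and $\lambda_v(\emptyset)=0$.
2. Deleting one element changes $\lambda_v$ by at most $\varepsilon_0$. Indeed, $\lambda_v([n]\setminus J)$ is within $4\gamma m$ of $\tau(|J|)w^v$, and $\tau$ changes by at most $1/m$ per step.
3. If $u$ and $v$ are neighbors, then $\lambda_u$ and $\lambda_v$ agree on all subsets of $[n]\setminus\{u\}$. Indeed, for $u\in J$ both use the component of $u$.

Let $\sigma_v$ be the ordered set $[n]$ with the labeling $\lambda_v$ of its nonempty subsets. We encode it as a relational structure, with one relation for each subset size and each label. Let $\mathbf B$ be the ordered disjoint union of the $\sigma_v$, and take $\mathbf C$ from Theorem 12 with $2^L$ colors.

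**The algorithm.** The data space is the ground set of $\mathbf C$. Every subset $I$ of a copy of some $\sigma_v$ has a unique label $\lambda(I)$, where $\lambda(\emptyset)=0$. For two such subsets, pass from $I$ down to $I\cap I'$ and then up to $I'$. Property 2 gives
$$\|\lambda(I)-\lambda(I')\|\le\varepsilon_0\,|I\triangle I'| .$$
Extend each coordinate of $\lambda$ to all subsets by $\lambda_j(I')=\min_I\big(\lambda_j(I)+\varepsilon_0|I\triangle I'|\big)$. The resulting vector-valued map has Lipschitz constant at most $\varepsilon_0\sqrt L<\varepsilon$. Let $\mathcal A(\mathcal D)$ be its value on the set of entries of $\mathcal D$. This algorithm is $(\varepsilon,0)$-stable.

**The induced pair.** Given $f$, color each subset of $\mathbf C$ by the value of $f$ on its increasing listing. In the copy of $\mathbf B$ given by Theorem 12, define
$$R(w^v)=f(\sigma_v),\qquad R'(w^u)=f(\sigma_u\setminus\{u\}).$$
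By property 1, $R$ is $\eta$-accurate. Let $u$ and $v$ be neighbors. By property 3, the structures $\sigma_v\setminus\{u\}$ and $\sigma_u\setminus\{u\}$ are isomorphic, so $f(\sigma_v\setminus\{u\})=R'(w^u)$. The stability of $f$ now gives $|R(w^v)\cap R'(w^u)|\ge k$.

So $(R,R')$ is $(2\gamma,k)$-compatible on the net. By Lemma 9, the product of its two sizes is at least $kL$. ∎
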